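# The sharp order of the Gram-determinant working set threshold for discretized minimax optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Some QP-free methods choose their working set by reducing a threshold $\epsilon$ until the Gram determinant of the $\epsilon$-active gradients is at least $\epsilon$. We determine how small $\epsilon$ can become when a smooth minimax problem in $n$ variables is discretized on a $d$-dimensional grid of mesh $s$. The analysis is local and assumes nondegenerate interior maximizers and a generic independence condition. Every threshold below $cs^{2\sigma}$ that admits at most $n+1$ gradients is accepted, where $\sigma$ counts the ones among the last $d$ binary digits of $0,1,\dots,n$. This exponent is sharp for all $n$ and $d$. If there are $p$ maximizers and $n+1\ge p2^d$, we find the exact exponent of each individual problem. It lies between $2pd$ and $pd2^d$, and both extremes are characterized. Testing the smallest eigenvalue instead lowers the exponent to at most $2d$.

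## Introduction

A continuous minimax problem has the form

$$\min_{x\in\mathbb R^n}F(x),\qquad F(x)=\max_{y\in Y}f(x,y),\tag{1}$$

where $Y\subset\mathbb R^d$ is compact and $n,d\ge1$. Replacing $Y$ by a grid $Y_s$ of mesh $s$ and adding a variable $t$ gives

$$\min\ t\qquad\text{s.t.}\quad f(x,y)-t\le0,\quad y\in Y_s.\tag{2}$$

Problem (2) has many constraints, so it is natural to use only a working set of them. The QP-free minimax method of Su, Liu and Lu [1] takes the constraints that are within $\epsilon$ of the largest violation. It reduces $\epsilon$ until their Gram determinant is at least $\epsilon$, and never increases it again. We ask how small this rule makes $\epsilon$ when the grid is refined.

Procedures that reduce an activity tolerance are classical [2], and they have been combined with independence tests in other QP-free methods [3, 4]. For a fixed problem with independent active gradients, compactness keeps the tolerance away from zero, but gives no information on its size. Active set identification for a fixed problem is studied in [5, 6]. Zhou and Tits [7] designed a different working set for finely discretized minimax problems, and Still [8] estimated the discretization error. We know of no earlier estimate of the determinant threshold in terms of the mesh.

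The answer depends on which grid points can tie near a maximizer. A cluster of $k$ consecutive collinear points has Gram determinant $O(s^{k(k-1)})$. We show that, for points which can actually tie, the worst exponent is a binary digit sum. It equals $d2^d$ for the $2^d$ corners of a grid cube. For an individual problem with enough variables, the exponent is obtained by refining the Delaunay cells of the Hessian with the higher Taylor terms.

Several known tools are used. The passage from clustered points to differential operators is due to de Boor and Ron [9]. Lemma 3.4 is a flat limit calculation of the kind made for kernel matrices in [10], where the point configuration is given in advance. Delaunay polytopes and the parity argument for their vertices are classical [11]. We also use standard monomials of set systems, as in [12], and the edge-isoperimetric inequality of the cube [13, 14].

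Section 2 describes the rule. Section 3 gives the assumptions and the structure of the working sets. Section 4 proves the sharp orders. Section 5 gives an example with closed-form values, and a conclusion follows.

## Description of the rule

### Preliminaries

Let $Y_s$ be the intersection of $Y$ with any translate of $s\mathbb Z^d$. Define

$$X=(x,t),\qquad h(X,y)=f(x,y)-t,\qquad g(x,y)=\nabla_Xh=(\nabla_xf(x,y),-1),$$

$$F_s(x)=\max_{y\in Y_s}f(x,y),\qquad \xi(X)=\max\{0,F_s(x)-t\},$$

$$I(X,\epsilon)=\{y\in Y_s:\ h(X,y)\ge\xi(X)-\epsilon\}.$$

Every $y\in I(X,\epsilon)$ satisfies $f(x,y)\ge F_s(x)-\epsilon$. Let $G(X,\epsilon)$ be the Gram matrix of the vectors $g(x,y)$, $y\in I(X,\epsilon)$. Put

$$\gamma(X)=\inf\{\epsilon\ge0:\ |I(X,\epsilon)|\ge n+2\}.$$

Positive constants $c,K$ may change from line to line. They do not depend on $s$, $X$ or the translate.

Let $\sigma_d(k)$ be the total number of ones among the last $d$ binary digits of $0,1,\dots,k-1$. Thus $\sigma_d(2^d)=d2^{d-1}$. Each digit runs periodically through a block of zeros followed by a block of ones. Hence any $k$ consecutive nonnegative integers have at least $\sigma_d(k)$ such ones, and

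$$\sigma_d(k)+\sigma_d(l)\le\sigma_d(k+l).\tag{3}$$

Let $\Pi_j$ be the polynomials of degree at most $j$, with $\Pi_{-1}=\{0\}$. For a finite nonempty $S\subset\mathbb Z^d$ and $\nu\in\mathbb R^S$, write $\langle\nu,q\rangle=\sum_{z\in S}\nu_zq(z)$. Define

$$N_j(S)=\{\nu:\ \langle\nu,q\rangle=0\ \text{ for all }q\in\Pi_{j-1}\},$$

$$w(S)=\sum_{j\ge1}\dim N_j(S),\qquad \operatorname{ord}S=\max\{j:\ N_j(S)\ne0\}.$$

Then $w(S)\ge|S|-1$ and $w(S)\ge\operatorname{ord}S$. For $\nu\in N_j(S)$ and smooth $\phi$, Taylor's formula gives

$$s^{-j}\sum_{z\in S}\nu_z\phi(y+sz)=D_{\nu,j}\phi(y)+O(s),\qquad D_{\nu,j}=\frac1{j!}\sum_{z\in S}\nu_z(z\cdot\nabla_y)^j.\tag{4}$$

Let $V(S)$ be the span of these operators over all $j\ge0$. The objects $w$, $\operatorname{ord}$ and $V$ are invariant under translation and monotone under inclusion. For the empty set they are taken to be zero.

An *adapted basis* of $\mathbb R^S$ is a union of orthonormal bases of the spaces $N_j\cap N_{j+1}^\perp$. A vector from the $j$th space has *order* $j$. The orders add up to $w(S)$, and the largest is $\operatorname{ord}S$. The map $\nu\mapsto D_{\nu,j}$ on $N_j$ has kernel $N_{j+1}$. So the operators of an adapted basis form a basis of $V(S)$, and $\dim V(S)=|S|$.

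### The working set rule

For (2), Step 1 of [1] is the following procedure, with $\beta\in(0,1)$ fixed.

**Step 1.1** Take the current point $X$ and the threshold $\epsilon\in(0,1]$ of the previous iteration.

**Step 1.2** Form $I(X,\epsilon)$.

**Step 1.3** Accept $\epsilon$ and return $I(X,\epsilon)$ if this set is empty or if

$$\det G(X,\epsilon)\ge\epsilon.\tag{D}$$

Otherwise replace $\epsilon$ by $\beta\epsilon$ and go to Step 1.2.

We also consider the same procedure with the test

$$\lambda_{\min}(G(X,\epsilon))\ge\epsilon.\tag{E}$$

**Remark 2.1** If all $\epsilon<\eta$ are accepted at every iterate, the thresholds stay at or above $\min\{\epsilon_0,\beta\eta\}$, where $\epsilon_0$ is the initial threshold. Conversely, one visit to a point where only $\epsilon\le\eta$ is accepted bounds all later thresholds by $\eta$. No test that enforces linear independence accepts $\epsilon\ge\gamma(X)$.

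## Implementation of the rule

Fix a point $x^*$, for instance a solution of (1), and put $X^*=(x^*,F(x^*))$.

**Assumption A1** The function $f$ is of class $C^\infty$.

**Assumption A2** The maximizers of $f(x^*,\cdot)$ on $Y$ are interior points $y_1,\dots,y_p$, called *peaks*, at which $\nabla_{yy}^2f$ is negative definite.

The Taylor forms at peak $i$ are $T_r(z)=(z\cdot\nabla_y)^rf(x^*,y_i)/r!$. We omit the index $i$ when the peak is fixed. A *cell* of the peak is a set that affinely spans $\mathbb R^d$ and has the form

$$C_2=\{z\in\mathbb Z^d:\ P_2(z)=0\},\qquad P_2\in T_2+\Pi_1,\quad P_2\le0\text{ on }\mathbb Z^d.$$

Cells are the vertex sets of the Delaunay polytopes of $\mathbb Z^d$ for the squared norm $-T_2$. There are finitely many up to translation. The lattice maximizers of any member of $T_2+\Pi_1$ are contained in a cell [11, Chapter 13].

**Assumption A3** Whenever each $S_i$ is a subset of a cell of peak $i$ and $\sum_i|S_i|\le n+1$, the map

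$$\bigoplus_iV(S_i)\to\mathbb R^{n+1},\qquad (D_i)\mapsto\sum_iD_ig(x^*,y_i)$$

is injective.

**Remark 3.1** A3 is the limiting form of linear independence of the gradients, and it is generic for every $n$. Fix $f(x^*,\cdot)$ and a tuple $(S_i)$ that is not entirely empty. The last coordinate of the map is a nonzero functional. The other $n$ coordinates can be prescribed freely through the $y$-derivatives of $\nabla_xf$ at the peaks. There are finitely many tuples up to translation, so A3 fails only on a proper algebraic set of these derivatives.

The next assumption is used only where stated.

**Assumption A4** The sizes of the largest cells of the $p$ peaks add up to at most $n+1$.

By the following lemma, A4 holds if $n+1\ge p2^d$. For $1\le k\le2^d$, let $B(k)\subset\{0,1\}^d$ consist of the binary expansions of $0,\dots,k-1$.

**Lemma 3.1** If $S$ consists of $k\ge1$ points of a cell, then

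$$k\le2^d,\qquad w(S)\le\sigma_d(k),\qquad\operatorname{ord}S\le\lfloor\log_2k\rfloor.$$

For $S=B(k)$ the last two relations hold with equality.

**proof** If two distinct points of a cell were congruent modulo 2, their midpoint would be a lattice point with $P_2>0$. So the points of $S$ are distinct modulo 2, and $k\le2^d$. Only this property is used below.

Regard monomials as functions $S\to\mathbb F_2$. They span all such functions. Fix a monomial order, and keep each monomial that is not a combination of smaller ones. Exactly $k$ are kept. Multiplying a relation by a variable shows that the kept set is closed under division. Its members are squarefree, because $z_l^2=z_l$ over $\mathbb F_2$. Their exponents therefore form a down-closed set $B\subset\{0,1\}^d$.

The integer matrix $(z^\alpha)_{z\in S,\alpha\in B}$ has odd determinant, so it is nonsingular over $\mathbb R$. Hence

$$\dim N_j(S)\le|\{\alpha\in B:\ |\alpha|\ge j\}|.$$

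Since $2^{|\alpha|}\le k$ for $\alpha\in B$, the bound on the order follows. Summing over $j$ gives $w(S)\le\sum_{\alpha\in B}|\alpha|$, which is the number of cube edges with both ends in $B$. The edge-isoperimetric inequality [13, 14] states that $k$ vertices of the $d$-cube span at most $\sigma_d(k)$ edges. This proves the bound on $w$.

The set $B(k)$ is down-closed. The mixed forward differences $\Delta^\alpha$ at the origin, $\alpha\in B(k)$, are linearly independent, and $\Delta^\alpha\in N_{|\alpha|}(B(k))$. This gives the reverse inequalities. ∎

A *chain* of a peak is a sequence $C_2\supset C_3\supset\cdots$ of nonempty sets in which $C_2$ is a cell and, for $r\ge3$,

$$C_r=\{z\in C_{r-1}:\ P_r(z)=0\},\qquad P_r\in T_r+\Pi_{r-1},\quad P_r\le0\text{ on }C_{r-1}.$$

The intersection of an infinite chain is a *contact set*. Lattice translates of chains are chains. Let $w_i$ be the largest value of $w$ on the contact sets of peak $i$. Define

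$$E=w_1+\dots+w_p,\qquad \rho=\max\{\operatorname{ord}S:\ S\text{ is a contact set of some peak}\}.$$

We shall use the following observation for finite $C$:

$$\Pi_j|_C=\Pi_{j+1}|_C\quad\Longrightarrow\quad\Pi_j|_C=\mathbb R^C.\tag{5}$$

Indeed, $\Pi_j|_C$ is then closed under multiplication by the coordinates, so it contains the restrictions of all polynomials.

**Lemma 3.2** Every finite chain $C_2\supset\dots\supset C_r$ extends to an infinite chain whose contact set $S$ satisfies $\dim\Pi_j|_S=\dim\Pi_j|_{C_r}$ for $j\le r$. In particular $E\ge\rho\ge1$. If $r=\rho+1$, then $C_r$ is itself a contact set.

**proof** Let $l>r$ and suppose $C_{l-1}$ is given. The polyhedron

$$\{q\in\Pi_{l-1}|_{C_{l-1}}:\ T_l+q\le0\text{ on }C_{l-1}\}$$

is nonempty and contains no line. Choose a vertex, and let $C_l$ be the set of its active constraints. Restriction to $C_l$ is then injective on $\Pi_{l-1}|_{C_{l-1}}$. The chain becomes constant, so the first assertion follows.

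Taking $r=2$ gives a contact set that affinely spans $\mathbb R^d$, so $\rho\ge1$. Also $E\ge\rho$, since $w\ge\operatorname{ord}$.

Let $r=\rho+1$. Since $\operatorname{ord}S\le\rho$, both $\Pi_\rho|_{C_r}$ and $\Pi_{\rho+1}|_{C_r}$ have dimension $|S|$. By (5), $|C_r|=|S|$, so $C_r=S$. ∎

**Lemma 3.3** Assume A1–A2 and fix $r\ge2$. There are $M,\delta>0$ such that the following holds for $x$ near $x^*$, all $t$, and small $s$.

(a) Every point of $I(X,s^2)$ is within $Ms$ of some $y_i(x)$, the local maximizer of $f(x,\cdot)$ near $y_i$. If $t\le F_s(x)$, then $\gamma(X)\le Ks^2$.

(b) If $\epsilon\le\delta s^r$, the part of $I(X,\epsilon)$ near $y_i$ is either empty or of the form $y+sS$, where $0\in S\subset C_r$ for some chain of peak $i$.

**proof** (a) By the implicit function theorem, $y_i(x)$ is smooth. On small disjoint balls about the peaks, $f(x,\cdot)$ is uniformly strongly concave. Outside these balls it is below $F(x)$ by a fixed amount.

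The $n+2$ grid points nearest to $y_i(x)$ have values at least $f(x,y_i(x))-Ks^2$. Applying this to the highest peak gives $F_s(x)\ge F(x)-Ks^2$ and the bound on $\gamma$. A point $y\in I(X,s^2)$ therefore lies in one of the balls, and there $c|y-y_i(x)|^2\le(K+1)s^2$.

(b) Suppose the assertion fails at a fixed peak along a sequence with $x\to x^*$, $s\to0$ and $\epsilon=o(s^r)$. Choose $y$ in the part concerned and write this part as $y+sS$. By (a), we may pass to a subsequence on which $S$ is constant. Put $v(z)=f(x,y+sz)$. For $a\in S$ and each fixed $z\in\mathbb Z^d$, eventually

$$v(a)\ge v(z)-\epsilon.\tag{6}$$

For $2\le l\le r$, Taylor's formula gives, on bounded sets,

$$s^{-l}v=T_l+q_l+o(1),\tag{7}$$

where $q_l\in\Pi_{l-1}$ varies along the sequence.

The slope of $q_2$ is $s^{-1}\nabla_yf(x,y)$, which is bounded by (a). Let $b$ be a limit point of the slopes. By (6) and (7), every point of $S$ maximizes $T_2(z)+b\cdot z$ over $\mathbb Z^d$. Thus $S$ lies in a cell $C_2$.

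Suppose $S\subset C_{l-1}$ with $3\le l\le r$. Consider the finite linear system for $q\in\Pi_{l-1}$,

$$(T_l+q)(a)\ge(T_l+q)(z),\qquad a\in S,\ z\in C_{l-1}.$$

By (6) and (7), it is solvable with errors tending to zero. The right-hand sides for which a finite system of linear inequalities is solvable form a closed cone. So the system has an exact solution. After adjusting the constant term, this solution defines $C_l\supset S$. Induction gives $S\subset C_r$, a contradiction. ∎

**Lemma 3.4** Assume A1–A3. Let each $S_i$ be empty, or a subset of a cell of peak $i$ with $0\in S_i$, and let $1\le\sum_i|S_i|\le n+1$. For $x$ near $x^*$, $y_i'$ near $y_i$ and small $s$, the Gram matrix $G$ of the vectors $g(x,y_i'+sz)$, $z\in S_i$, satisfies

$$\det G\asymp s^{2\sum_iw(S_i)},\qquad\lambda_{\min}(G)\asymp s^{2\max_i\operatorname{ord}S_i}.$$

The constants and neighborhoods can be chosen independently of the tuple.

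**proof** Let $W$ have these vectors as columns. Let $O$ be the block diagonal orthogonal matrix formed by adapted bases. By (4),

$$WO=A\operatorname{diag}(s^{j}),$$

where $j$ runs through the orders of the basis vectors. The matrix $A$ is close to the matrix with columns $D_{\nu,j}g(x^*,y_i)$, which has full column rank by A3. Hence the singular values of $A$ are bounded above and away from zero, and both estimates follow. There are only finitely many tuples. ∎

**Lemma 3.5** Assume A1, and let $x$ lie in a bounded set and $t\le F_s(x)$. A threshold accepted by (D) is at most $K\det G(X,0)$. A threshold accepted by (E) is at most $\lambda_{\min}(G(X,0))$.

**proof** An accepted working set contains $I(X,0)$ and has at most $n+1$ elements. Adding a column $g$ multiplies the Gram determinant by at most $|g|^2$. By interlacing, it does not increase the smallest eigenvalue. ∎

## Order of the threshold

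We first give a bound that depends only on the dimensions. Put

$$\sigma=\sigma_d(n+1),\qquad \tau=\min\{d,\lfloor\log_2(n+1)\rfloor\}.$$

**Theorem 4.1** Assume A1–A3. For $x$ near $x^*$, all $t$, and small $s$:

- test (D) accepts every $0<\epsilon<\min\{\gamma(X),cs^{2\sigma}\}$;
- test (E) accepts every $0<\epsilon<\min\{\gamma(X),cs^{2\tau}\}$.

Both exponents are sharp. For all $n,d$, there are a problem satisfying A1–A3 and points $X_s\to X^*$, along a sequence $s\to0$, with $\gamma(X_s)\ge cs^{2\tau}$, at which (D) accepts only $\epsilon\le Ks^{2\sigma}$ and (E) accepts only $\epsilon\le Ks^{2\tau}$.

**proof** Let $\epsilon<\gamma(X)$ and $\epsilon\le\delta s^2$. By Lemma 3.3 with $r=2$, the working set consists of scaled subsets $S_i$ of cells, with $\sum_i|S_i|\le n+1$. Lemma 3.1 and (3) give

$$\sum_iw(S_i)\le\sum_i\sigma_d(|S_i|)\le\sigma,\qquad\operatorname{ord}S_i\le\tau.$$

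Since $\sigma,\tau\ge1$, Lemma 3.4 proves the acceptance statements.

For sharpness, write $n+1=k_1+\dots+k_p$ with $k_i=2^d$ for $i<p$ and $1\le k_p\le2^d$. Put $B_i=B(k_i)$. By Lemma 3.1,

$$\sum_iw(B_i)=\sigma,\qquad\max_i\operatorname{ord}B_i=\tau.\tag{8}$$

Let $Y$ be the union of closed balls of radius $1/4$ about distinct integer points $y_1,\dots,y_p$. Use the grids $Y\cap s\mathbb Z^d$ with $1/s\in\mathbb N$. On the $i$th ball, with $u=y-y_i$, put

$$f_0(y)=-\tfrac12|u|^2-\kappa\sum_{\alpha\in\{0,1\}^d\setminus B_i,\ |\alpha|\ge2}u^\alpha,$$

where $\kappa>0$ is small.

Consider the functions that on the $i$th ball are combinations of $u^\alpha$, $\alpha\in B_i$. They form a space of dimension $n+1$. Choose a basis $1,\phi_1,\dots,\phi_n$, extend all functions smoothly, and put $f=f_0+\sum_jx_j\phi_j$ and $x^*=0$. Then A1–A2 hold. By Remark 3.1, a smooth perturbation of the $\phi_j$ of arbitrarily small $C^{d+2}$ size $\eta$ also gives A3.

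Let $\Delta_s^\alpha$ denote the mixed forward difference in $y$ with step $s$. Consider the $n+1$ linear equations for $X$,

$$s^{-|\alpha|}\Delta_s^\alpha h(X,y_i)=0,\qquad\alpha\in B_i,\quad i=1,\dots,p.$$

For small $s$ and $\eta$, their matrix has a bounded inverse, by the choice of the basis. Their residual at $X=0$ is $O(s)$, because $\partial^\alpha f_0(y_i)=0$ for $\alpha\in B_i$. So the solution satisfies $|X_s|\le Ks$, with $K$ independent of small $\kappa$ and $\eta$. Since $B_i$ is down-closed, $h(X_s,y_i+sz)=0$ for $z\in B_i$.

We check the other grid points. Let $J_i=\{l:e_l\in B_i\}$, and let $Q_i$ be the set of $0$–$1$ vectors supported in $J_i$. For $z\in Q_i\setminus B_i$,

$$h(X_s,y_i+sz)=\sum_{\alpha\le z}\Delta_s^\alpha h(X_s,y_i)=\sum_{\alpha\le z,\ \alpha\notin B_i}s^{|\alpha|}(-\kappa+o(1))\le-cs^{|J_i|}.$$

For bounded $z$ we also have

$$s^{-2}h(X_s,y_i+sz)=T_2(z)+b_s\cdot z+o(1),\qquad b_s=s^{-1}\nabla_yf(x_s,y_i).$$

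For $l\in J_i$, taking $z=e_l$ gives $(b_s)_l\to1/2$. For $l\notin J_i$, the unperturbed functions have $\partial_l\phi_j(y_i)=0$, so $(b_s)_l=O(\eta)$. The right side is therefore

$$-\tfrac12\sum_{l\in J_i}z_l(z_l-1)-\tfrac12\sum_{l\notin J_i}z_l^2+O(\kappa|z|^2+\eta|z|)+o(1).$$

On $\mathbb Z^d\setminus Q_i$, the first two terms together are at most $-c_d(1+|z|^2)$. Fixing $\kappa$ and $\eta$ small, we obtain $h\le-cs^2$ at these points, for bounded $z$.

Since $y_i(x_s)=y_i+O(s)$, Lemma 3.3(a) shows that only bounded $z$ can enter $I(X_s,s^2)$. Hence $t_s=F_s(x_s)$ and $I(X_s,0)=\bigcup_i(y_i+sB_i)$. Moreover $|J_i|=\lceil\log_2k_i\rceil\le2\tau$, so $\gamma(X_s)\ge cs^{2\tau}$. The sets $B_i$ lie in cells by Lemma 3.3(b). Now (8) and Lemmas 3.4–3.5 complete the proof. ∎

Under A4 the term $\gamma(X)$ disappears, and the exponent can be found for each problem.

**Theorem 4.2** Assume A1–A4, and let $s$ be small.

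(a) Test (D) accepts every $0<\epsilon\le cs^{2E}$ at every $X$ with $x$ near $x^*$.

(b) For every translate of the grid, there is a point $X_s=X^*+O(s)$ at which (D) accepts only $\epsilon\le Ks^{2E}$.

Both statements hold for test (E) with $\rho$ in place of $E$.

**proof** (a) Let $\epsilon\le\delta s^{\rho+1}$. By Lemmas 3.2 and 3.3, the working set consists of scaled subsets of contact sets. By A4 it has at most $n+1$ points. If it is nonempty, Lemma 3.4 gives $\det G\ge cs^{2E}$ and $\lambda_{\min}(G)\ge cs^{2\rho}$. Since $2E\ge2\rho\ge\rho+1$, part (a) follows for both tests.

(b) Choose one contact set $S_i\ni0$ at each peak. We show that these sets can be made exactly active. Take chains $(C_{i,r},P_{i,r})$ defining them, and $R\ge\max\{d,3\}$ such that $C_{i,R}=S_i$. Choose grid points $y_i^s=y_i+O(s)$. We solve

$$h(X,y_i^s+sz)=\sum_{r=3}^Rs^rP_{i,r}(z),\qquad z\in C_{i,2},\quad i=1,\dots,p.\tag{9}$$

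Pair (9) with each vector $\nu$ of an adapted basis of $\mathbb R^{C_{i,2}}$, and divide by $s^j$, where $j$ is the order of $\nu$. This gives an equivalent system $\Psi_s(X)=b_s$. By (4), $\Psi_s=\Psi_0+O(s)$ in $C^1$ near $X^*$, where $\Psi_0$ has components $D_{\nu,j}h(X,y_i)$. By A3 and A4, $\Psi_0'(X^*)$ is onto.

We claim that $b_s=\Psi_0(X^*)+O(s)$. By Lemma 3.1, all orders satisfy $j\le d$.

*Case 1: $j\le2$.* The component of $b_s$ is $O(s)$. The component of $\Psi_0(X^*)$ is zero for $j=0,1$, since $h(X^*,\cdot)$ and its gradient vanish at $y_i$. For $j=2$ it equals $\langle\nu,T_2\rangle=\langle\nu,P_{i,2}\rangle=0$.

*Case 2: $3\le j\le d$.* The vector $\nu$ annihilates the terms of (9) with $r<j$. The terms with $r>j$ contribute $O(s)$. The term with $r=j$ contributes $\langle\nu,T_j\rangle=D_{\nu,j}h(X^*,y_i)$.

This proves the claim. Let $Z$ be a right inverse of $\Psi_0'(X^*)$. For small $s$, the map $v\mapsto v-\Psi_s(X^*+Zv)+b_s$ is a $\frac12$-contraction on a fixed ball about zero, and it moves zero by $O(s)$. Its fixed point gives a solution $X_s=X^*+O(s)$ of (9).

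The right side of (9) vanishes on $S_i$. It is negative on $C_{i,2}\setminus S_i$, because its first nonzero term is negative. For bounded $z$,

$$s^{-2}h(X_s,y_i^s+sz)=T_2(z)+a_s(z)+o(1)$$

with $a_s$ affine. By (9), the left side tends to zero on $C_{i,2}$. This set affinely spans $\mathbb R^d$, so $T_2+a_s\to P_{i,2}$. Hence $h<0$ at bounded lattice points outside $C_{i,2}$.

By Lemma 3.3(a), all grid maximizers have bounded $z$. Thus $t_s=F_s(x_s)$ and

$$I(X_s,0)=\bigcup_i(y_i^s+sS_i).$$

Choose the contact sets to attain $E$, or to attain $\rho$, and apply Lemmas 3.4–3.5. ∎

**Theorem 4.3** Assume A1–A2. At every peak,

$$d\le w_i\le d2^{d-1}.$$

(a) The lower bound is attained if and only if all cells of the peak are simplices. This holds for almost every Hessian. If it holds at all peaks, then $\rho=1$.

(b) The upper bound is attained if and only if $\mathbb Z^d$ has a basis $v_1,\dots,v_d$ such that

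$$\Big(\prod_{l\in J}v_l\cdot\nabla_y\Big)f(x^*,y_i)=0\qquad\text{for all }J\subset\{1,\dots,d\},\ |J|\ge2.\tag{10}$$

**proof** The upper bound follows from Lemma 3.1. By Lemma 3.2, every cell $C$ contains a contact set with at least $\dim\Pi_2|_C\ge d+1$ points. This gives the lower bound.

(a) A nonempty subset $S$ of a simplex has $N_2(S)=0$, so $w(S)=|S|-1\le d$ and $\operatorname{ord}S\le1$. If a cell $C$ is not a simplex, (5) gives $\dim\Pi_2|_C\ge d+2$, so $w_i>d$. In that case there is $\nu\in N_2(C)\setminus N_3(C)$, and $T_2$ satisfies the nontrivial linear equation $\langle\nu,T_2\rangle=0$. There are countably many finite sets $C$, so these Hessians form a null set.

(b) Suppose a contact set has $w(S)=d2^{d-1}$. Since $\sigma_d$ is strictly increasing on $\{1,\dots,2^d\}$, Lemma 3.1 gives $|S|=2^d$. So $S$ is a cell with one point in each class modulo 2. For completeness we show that such a cell is a box.

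Use the norm $\|z\|^2=-T_2(z)$. The set $S$ lies on a sphere with center $m$ and radius $r_0$ that has no lattice point inside. Let $a,b\in S$ and $u\equiv a-b\pmod2$. The points $(a+b\pm u)/2$ are lattice points, so the parallelogram law gives

$$2r_0^2\le2\|(a+b)/2-m\|^2+\tfrac12\|u\|^2,$$

with equality for $u=a-b$. Thus $\|a-b\|$ is the least norm in its class and depends only on that class.

It follows that addition of classes defines a simply transitive action of $(\mathbb Z/2)^d$ on $S$ by isometries. These extend to commuting orthogonal involutions about the centroid of $S$. In a common orthonormal eigenbasis they are $2^d$ distinct diagonal sign matrices, hence all such matrices. So $S$ is the vertex set of a rectangular box. The other points of the box are inside the sphere and are not lattice points. Its edges therefore form a basis of $\mathbb Z^d$.

In this basis $T_2$ is diagonal, and after translation $S=\{0,1\}^d$. Conversely, if $T_2$ is diagonal in a lattice basis, this cube is a cell. The whole cube is a contact set exactly when each $T_r$, $r\ge3$, agrees on it with a polynomial of degree below $r$. This means that $T_r$ has no squarefree monomial. Together with the diagonality of $T_2$, that is (10). Finally, the cube has $w=d2^{d-1}$ by Lemma 3.1. ∎

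**Remark 4.1** Under A1–A4, the exponent $2E$ of test (D) lies between $2pd$ and $pd2^d$. The exponent $2\rho$ of test (E) is at most $2d$, whatever the number of peaks. For generic Hessians, the two worst-case thresholds have orders $s^{2pd}$ and $s^2$. By Lemma 3.3(a), no test that requires independence on $I(X,\epsilon)$ can improve on $s^2$.

## Numerical example

The following example attains the worst order at the solution of (2), for almost every translate of the grid. All values come from closed formulas.

Let $d\ge2$, $Y=[-1,1]^d$ and $n=2^d-1$. Index the variables by the nonzero $\alpha\in\{0,1\}^d$, and put

$$f(x,y)=\sum_{\alpha\ne0}x_\alpha y^\alpha-\tfrac12|y|^2+\tfrac12\sum_{|\alpha|\ge2}x_\alpha^2.$$

The problem is convex in $x$, and $x^*=0$ is a solution with the single peak $y=0$. The cells are unit cubes, and $V(\{0,1\}^d)$ is spanned by the squarefree derivatives. So A1–A4 hold.

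Take the grid points $y=s(z-\theta)$, with $\theta\in(0,1)^d$ and $s\le1/2$. Put $x_{e_l}=s(\frac12-\theta_l)$, $x_\alpha=0$ for $|\alpha|\ge2$, and $t=F_s(x)$. Then

$$h(X,s(z-\theta))=-\frac{s^2}2\sum_lz_l(z_l-1),$$

so exactly the points $z\in\{0,1\}^d$ are active.

The positive multipliers $\mu_z=\prod_l\theta_l^{z_l}(1-\theta_l)^{1-z_l}$ sum to one and annihilate every $y^\alpha$ with $\alpha\ne0$. Hence $X$ solves (2) with strict complementarity. Up to order and sign, the matrix of active gradients is a Kronecker product of $d$ matrices of size two with determinant $s$. The active gradients are therefore independent, and

$$\det G(X,0)=s^{d2^d}.$$

All other constraints have $h\le-s^2$, and adding any of them makes the Gram matrix singular. So (D) accepts exactly the thresholds $\epsilon\le s^{d2^d}$. For $\theta=(\frac12,\dots,\frac12)$, the factors have squared singular values $2$ and $s^2/2$, and (E) accepts exactly $\epsilon\le(s^2/2)^d$.

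**Table 1. Largest accepted threshold at the solution, for $s=0.1$ and $\theta=(\frac12,\dots,\frac12)$.**

| $d$ | $n$ | Test (D) | Test (E) |
|---|---|---|---|
| 2 | 3 | $10^{-8}$ | $2.5\times10^{-5}$ |
| 3 | 7 | $10^{-24}$ | $1.25\times10^{-7}$ |
| 4 | 15 | $10^{-64}$ | $6.25\times10^{-10}$ |

The threshold also limits the radius of local convergence. Increase $x_{e_1}$ by $2s^{d2^d-1}$, reset $t=F_s(x)$, and keep $\mu$. The gradients are unchanged, so the gradient of the Lagrangian remains zero. The face $z_1=1$ stays active, the face $z_1=0$ has $h=-2s^{d2^d}$, and all other constraints are lower. This is not a KKT pair, since the second face has positive multipliers.

Test (D) rejects every threshold large enough to include the second face, so the rule returns only the first. The Fischer–Burmeister residuals vanish on that face. Hence the Newton system (17) of [1], with its complementarity rows restricted to the working set, has zero right-hand side. An iteration made of these Newton steps has a false fixed point within $3s^{d2^d-1}$ of the KKT pair. This concerns the Newton step alone, since the full algorithm of [1] combines it with a second direction.

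## Conclusion

Near nondegenerate interior peaks and under the generic condition A3, the worst exponent of the Gram-determinant test is $2\sigma_d(n+1)$, apart from the unavoidable limit of $n+1$ gradients. Under A4, the exact exponent of a given problem is $2E$, computed from its contact sets. It grows with the number of peaks and can be exponential in the dimension of the index set. Under the same assumptions, the smallest-eigenvalue test has exponent at most $2d$, and it attains the best possible exponent 2 for generic Hessians. Degenerate peaks and peaks on the boundary are not covered.
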